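# If 3-SAT Needs Nearly Exponential Circuits, Some DNF Classifiers Have No Accurate Surrogate with Tractable Exact SHAP-Scores over Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact SHAP-scores are tractable over deterministic and decomposable Boolean circuits, and #P-hard over DNF formulae. A natural way around this hardness is to explain a *surrogate*, a tractable classifier that agrees with the given one on most entities. We show, under worst-case assumptions, that this approach can fail however the surrogate is represented.

First, assume that 3-SAT with $m$ clauses needs circuits of size more than $2^{m^{0.9}}$ for all large $m$. Then some DNF formulae have no polynomial-size surrogate that is correct on 51% of the entities, in any class that supports evaluation and exact SHAP-scores under product distributions in polynomial time. Scores under the uniform distribution suffice if the class supports conditioning. Second, we give an explicit parity of constant-depth decision trees for which *every* surrogate with inverse-polynomial advantage over guessing has NP-hard exact SHAP-scores under product distributions, with respect to randomized reductions.

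## 1 Introduction

The SHAP-score explains a decision of a classifier by dividing it among the features of the input. Its complexity depends on how the classifier is represented. Arenas et al. (2021) gave a polynomial-time algorithm for deterministic and decomposable Boolean circuits, and proved #P-hardness for DNF formulae. Van den Broeck et al. (2021) showed that, under product distributions, the problem is equivalent to computing expectations.

Arenas et al. propose to explain other models by first compiling them into tractable circuits. Exact compilation is too much to ask in general. But learned models are themselves inexact, so one might accept a compiled model that changes a few decisions. This works for certain Bayesian network classifiers (Chubarian and Turán 2020).

**Example 1.1.** The rule set $(x_1\wedge x_2)\vee(x_1\wedge x_3)\vee(x_2\wedge x_3)$ is not deterministic, since its rules overlap. The decision tree that returns $x_1$ agrees with it on six of the eight entities, so it is a surrogate of accuracy $3/4$. ∎

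Is every rule set close to *some* classifier that can be explained exactly and efficiently? A lower bound for one circuit language cannot settle this, as another language might do better. The usual hardness proofs do not settle it either. They encode a hard problem in a tiny fraction of the entities, and a surrogate is free to be wrong there.

Our contributions are as follows.

1. We construct DNF formulae such that conditional model counts of any accurate surrogate can be used to decide 3-SAT (Theorem 3.1). If 3-SAT needs circuits of size more than $2^{m^{0.9}}$ for all large $m$, polynomial-size surrogates have accuracy at most $1/2+o(1)$. This covers every class with efficient evaluation, conditioning and exact SHAP-scores under the uniform distribution.
2. We quantify the cost of accuracy, assuming the same hardness for every exponent below 1. The formula is a disjunction of $N$ decision trees of depth at most $N^\eta$, for an arbitrarily small $\eta>0$. For $N^{2\eta}\le t\le N/5$, accuracy $1/2+t/N$ requires size $2^{\Omega(\sqrt t)}$ in every such class, and a decision tree of size $2^{O(tN^\eta)}$ attains it.
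3. For parities of constant-depth trees, we prove that every surrogate of accuracy $1/2+1/\mathrm{poly}$ has NP-hard SHAP-scores under product distributions, with respect to randomized reductions (Theorem 5.1).

These results should be compared with three lines of work.

- Conditional lower bounds that hold for all languages are classical for *exact* compilation (Selman and Kautz 1996; Darwiche and Marquis 2002).
- Unconditional lower bounds are known for *particular* languages. They cover approximation by OBDDs (Bollig, Sauerhoff, and Wegener 2002) and by d-DNNFs (de Colnet and Mengel 2020). Van Bremen and Pote (2026) recently proved a superpolynomial bound for representing a DNF exactly by deterministic and decomposable circuits with arbitrary negation.
- Leland and Choi (2025) prove that it is hard to *find* a tractable approximation of a distribution.

Our bounds are conditional. In exchange, they concern the existence of a surrogate, hold for all languages, and tolerate errors on almost half of the entities.

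The proof borrows several ideas. The use of Markov's inequality on a disjunction comes from Nisan and Szegedy (1994), and its combination with lookup tables is in the spirit of Sherstov (2011). Constraint systems of fixed shape are the universal factor graphs of Feige and Jozeph (2012), and grouping constraints at random follows Zuckerman (1996). Hiding a computation at secret positions is inspired by the trap method of Fitzsimons and Kashefi (2017).

**Paper structure.** Section 2 gives the definitions. Section 3 proves the result for DNF formulae, and Section 4 shows its limits. Section 5 proves NP-hardness under product distributions, and Section 6 lists open problems. Two auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Entities, distributions and classifiers

Let $X$ be a finite set of features. An *entity* is an element of $\{0,1\}^X$, and a *classifier* maps entities to $\{0,1\}$. The *accuracy* of a classifier $G$ for a classifier $F$ is the fraction of entities on which they agree. A *product distribution* sets each feature $x$ to 1 independently, with a given rational probability in $[0,1]$. Logarithms are in base 2, and $[k]=\{1,\dots,k\}$.

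### 2.2 The SHAP-score

Fix a product distribution and an entity $\mathbf e$ of positive probability. Let $\phi(S)$ be the expectation of $G$ conditioned on agreeing with $\mathbf e$ on $S\subseteq X$. Then

$$\mathsf{SHAP}(G,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(|X|-|S|-1)!}{|X|!}\big(\phi(S\cup\{x\})-\phi(S)\big).$$

We only need the standard *efficiency* identity

$$\sum_{x\in X}\mathsf{SHAP}(G,\mathbf e,x)=G(\mathbf e)-\mathbb E[G].\tag{1}$$

### 2.3 Explainable classes

Call a class of representations of classifiers *explainable* if its members can be evaluated in polynomial time and one of the following holds:

- exact SHAP-scores can be computed in polynomial time under every product distribution;
- exact SHAP-scores under the uniform distribution, and the conditioning of a representation on a partial assignment, can be computed in polynomial time.

Deterministic and decomposable circuits satisfy both conditions.

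Let $\mathsf{cc}(G)\ge1$ be the least size of an unrestricted Boolean circuit that maps each partial assignment to the number of its extensions accepted by $G$. We call these numbers *conditional counts*.

**Lemma 2.1.** *If $G$ has a representation of size $\sigma$ in a fixed explainable class, then $\mathsf{cc}(G)\le(\sigma+|X|)^{O(1)}$.*

*Proof.* In the first case, apply (1) with probabilities in $\{0,1/2,1\}$. In the second, condition and then apply (1) under the uniform distribution. Convert the resulting algorithm into a circuit and hardwire the representation. ∎

For $\alpha<1$, let $\mathsf H(\alpha)$ be the following worst-case hypothesis.

> For all sufficiently large $m$, no circuit of size $2^{m^\alpha}$ decides satisfiability of 3-CNF formulae with at most $m$ clauses.

It leaves a polynomial margin in the exponent. Even an algorithm with running time $2^{m/\mathrm{polylog}\,m}$ would not refute it.

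## 3 Intractability for Surrogates of DNF Formulae

Our main result is an unconditional reduction.

**Theorem 3.1.** *There is a constant $c$ with the following property. Let $\ell\ge c$ and $\ell^3\le L\le2^\ell$ be integers, and let $N=\lceil2^\ell\ln2\rceil$. There is a disjunction $F$ of $N$ decision trees of depth at most $c\ell L^3$ such that, whenever $t\ge16$ and $G$ has accuracy at least $1/2+t/N$ for $F$, the following holds.*

*For some integer $j$ with $\sqrt t/4\le j\le N$, satisfiability of 3-CNF formulae with at most $jL/\ell^c$ clauses is decided by a circuit of size at most*

$$\mathsf{cc}(G)\cdot2^{c(j\ell^2+\ell L^3)}.$$

Listing the accepting paths of the trees writes $F$ as a DNF formula of size $2^{O(\ell L^3)}$. The same bound will hold for its number of features.

**Corollary 3.2.** *The following hold for all sufficiently large $\ell$, with $N$ as above.*

1. *Assume $\mathsf H(0.9)$. There is a DNF formula of size $n\le2^{N^{0.38}}$ for which accuracy at least $1/2+N^{-0.2}$ implies $\mathsf{cc}(G)\ge2^{N^{0.4}}$. In every explainable class, such a surrogate has size $n^{\omega(1)}$.*
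2. *Assume $\mathsf H(\alpha)$ for all $\alpha<1$, and fix $0<\eta<1/2$. There is a disjunction of $N$ trees of depth at most $N^\eta$ for which accuracy at least $1/2+t/N$, with $t\ge N^{2\eta}$, implies $\mathsf{cc}(G)\ge2^{\sqrt t}$.*

*Proof.* Put $m=\lfloor jL/\ell^c\rfloor$.

For (1), take $L=\lceil N^{1/8}\rceil$ and $t=N^{0.8}$. Since $j\le N$, we have $m^{0.9}\ge jN^{0.01}$.

For (2), take $L=\lceil N^{\eta/4}\rceil$ and $\alpha=1-\eta/32$. Since $m\le N^2$, we have $m^\alpha\ge mN^{-\eta/16}\ge jN^{\eta/8}$.

In both cases $m\to\infty$ and $c\ell L^3\le\sqrt t\le4j$. The hypothesis therefore gives $\log\mathsf{cc}(G)\ge jN^{\Omega(1)}-cj\ell^2-4j\ge4j\ge\sqrt t$. Lemma 2.1 gives the statement about sizes. ∎

The proof of Theorem 3.1 has four parts. We construct $F$, show that an accurate surrogate must combine many of its trees, hide a formula in these trees, and detect its satisfiability with conditional counts. Throughout, $\ell$ is sufficiently large.

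### 3.1 Constructing the classifier

We need a form of the PCP theorem in which the formula affects the predicates but not their scopes. Appendix A derives it from published results.

**Lemma 3.3.** *There are positive constants $q,\gamma,\kappa$ such that, for all large $k$, one can compute in time $k^{O(1)}$ scopes $U_1,\dots,U_k\subseteq[k]$ with these properties.*

- *Each scope has at most $q$ variables, and each variable lies in at most $q$ scopes.*
- *Every 3-CNF formula $\varphi$ with at most $k/(\log k)^\kappa$ clauses can be translated in time $k^{O(1)}$ into one Boolean constraint on each scope.*
- *If $\varphi$ is satisfiable, so is the system. Otherwise, every assignment violates at least $\gamma k$ constraints.*

**Addresses and tables.** Let $W$ be a set of variables and $B$ a positive integer. An *address* $a$ consists of a block $a_i\in\{0,1\}^B$ for each $i\in W$.

A *table* $\tau$ has a scope $V_\tau\subseteq W$, and one *cell* $(\tau,u)$ for every $u\in(\{0,1\}^B)^{V_\tau}$. Each cell contains $\ell$ bits. An entity is a pair $(a,y)$, where $y$ gives the contents of all cells. The address selects the cell $c_\tau(a)=(\tau,a|_{V_\tau})$ of table $\tau$. For a set $J$ of tables, let $C_J(a)=\{c_\tau(a):\tau\in J\}$.

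**Choosing the scopes.** For each *scale* $r\in\{0,\dots,\ell\}$, take the scopes of Lemma 3.3 with $k_r=2^rL$, on fresh variables. Let $W$ contain the variables of all scales, and set $B=(12L)^2$.

There are $N$ tables. Each draws $s=\lceil6L/\gamma\rceil$ constraint indices from every scale, independently and uniformly. Its scope $V_\tau$ is the union of their scopes. We require:

> **Coverage.** For each $r$, any $2^r$ tables together miss at most $\gamma k_r/2$ constraints of scale $r$.

A union bound over the sets of tables and the sets of missed constraints shows that coverage fails at scale $r$ with probability at most

$$N^{2^r}\,2^{k_r}\,(1-\gamma/2)^{s2^r}\le\big(2^{\ell+L}e^{-3L}\big)^{2^r}\le2^{-L}.$$

So we can fix a choice with coverage at all $\ell+1$ scales.

**The classifier.** Tree $\tau$ reads $a|_{V_\tau}$, and accepts if the cell $c_\tau(a)$ contains $1^\ell$. Its depth is at most $(\ell+1)sqB+\ell=O(\ell L^3)$. Let $F$ be the disjunction of these trees.

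Put $p=2^{-\ell}$. For each fixed address, the trees accept independently with probability $p$. The choice of $N$ gives

$$\tfrac12\le\Pr[F=1]=1-(1-p)^N\le\tfrac12+p.\tag{2}$$

### 3.2 An accurate surrogate combines many trees

For a fixed address $a$, expand $y\mapsto G(a,y)$ in the Fourier–Walsh basis. Group the characters according to the set $E$ of cells that they involve. This gives

$$G(a,y)=\sum_EG_E(a,y).$$

The component $G_E(a,\cdot)$ depends only on the cells in $E$, and has mean zero in each of them separately. Hence averaging over the cells outside a set $P$ leaves $\sum_{E\subseteq P}G_E$. The components are orthogonal, so the weights $\omega(a,E)=\mathbb E_y[G_E(a,y)^2]$ satisfy

$$\sum_E\omega(a,E)\le1.\tag{3}$$

For a set $J$ of tables, define $w_J=\mathbb E_a[G_{C_J(a)}(a,\mathbf 1)]$, where $\mathbf 1$ fills every cell with $1^\ell$.

**Lemma 3.4.** *If $t\ge16$ and $G$ has accuracy at least $1/2+t/N$, then some set $J$ of $j\ge\sqrt t/4$ tables has $|w_J|\ge(2N)^{-j}$.*

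*Proof.* Let $g_b=\mathbb E[G\mid F=b]$. By (2), the accuracy is at most $1/2+(g_1-g_0)/2+p$. As $1/N\ge p$, we obtain

$$\mathbb E[G]-g_0=\Pr[F=1]\,(g_1-g_0)\ge(t-1)p.\tag{4}$$

Let $\theta_0=-p/(1-p)$, so that $|\theta_0|\le2p$. For $\theta\in[\theta_0,1]$, take $1-\theta$ times the uniform distribution on $\{0,1\}^\ell$ and add $\theta$ times the point mass at $1^\ell$. The result is a probability distribution. Draw $a$ uniformly, draw the selected cells independently from this distribution, and draw the other cells uniformly. The expectation of $G$ is then

$$Q(\theta)=\sum_Jw_J\,\theta^{|J|}.$$

Thus $0\le Q\le1$ on $[\theta_0,1]$. Moreover $Q(0)=\mathbb E[G]$ and $Q(\theta_0)=g_0$.

Let $D=\lfloor\sqrt t/4\rfloor\ge1$. Suppose that, for every $j>D$, the coefficient of $\theta^j$ has absolute value at most $2^{-j}$. These terms contribute at most 1 in absolute value on $[\theta_0,1]$, and at most $p$ at $\theta_0$.

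The remaining polynomial has degree at most $D$, and is bounded by 2 on an interval of length at least 1. By Markov's inequality for polynomials, its derivative there is bounded by $4D^2$. Therefore

$$Q(0)-Q(\theta_0)\le8D^2p+p\le(t/2+1)p,$$

which contradicts (4). So, for some $j>D$, the coefficient of $\theta^j$ exceeds $2^{-j}$ in absolute value. It is a sum of at most $N^j$ numbers $w_J$. ∎

The surrogate determines $j$, which is why $F$ contains a constraint system at every scale.

### 3.3 Hiding a formula in the addresses

This part applies to any collection of tables, and is reused in Section 5. Fix a set $J$ of tables and a set $K\subseteq W$ of variables. For each $\tau\in J$, fix a set $\Gamma_\tau$ of constraints on variables in $K\cap V_\tau$.

A *key* consists of a uniform address $a^\circ$ and independent uniform positions $\pi_i\in[B]$, for $i\in K$. For $v\in\{0,1\}^K$, obtain $a^v$ from $a^\circ$ by flipping bit $\pi_i$ of block $i$ whenever $v_i=1$. The addresses $a^v$ form a subcube. The *marked* cells are

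$$P=\{c_\tau(a^v):\tau\in J\text{ and }v\text{ satisfies }\Gamma_\tau\}.$$

For an address $a$ and a set $E$ of cells, let

$$Z(a,E)=\{i:\text{some }(\tau,u)\in E\text{ has }i\in V_\tau\text{ and }u_i\ne a_i\}.$$

Directly from the definitions,

$$c_\tau(a^{v'})\in E\ \Longrightarrow\ v'\text{ and }v\text{ agree on }(K\cap V_\tau)\setminus Z(a^v,E).\tag{5}$$

The surrogate sees an address but not the key. To use marked cells other than the selected ones, it has to guess the secret positions.

**Lemma 3.5.** *For every fixed $v$, the address $a^v$ is uniform, and for every $z\ge0$,*

$$\mathbb E_{\rm key}\Bigg[\sum_{E\subseteq P,\ |Z(a^v,E)|\ge z}\omega(a^v,E)\Bigg]\le B^{-z}.$$

*Proof.* Given $\pi$, the address $a^v$ is uniform, so it is independent of $\pi$. Condition on $a^v=a$ and fix $E$. For each $i\in Z(a,E)$, choose a cell $(\tau,u)\in E$ with $u_i\ne a_i$. This cell can be marked only if $i\in K$ and the two blocks differ exactly at position $\pi_i$. Thus $\Pr[E\subseteq P\mid a^v=a]\le B^{-|Z(a,E)|}$. Sum over $E$ using (3). ∎

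### 3.4 Deciding satisfiability with conditional counts

Take $J$ and $j$ from Lemma 3.4. Choose $r$ with $2^r\le j<2^{r+1}$, and put $k=k_r$, so that $jL/2<k\le jL$. Since $\log k\le2\ell$, Lemma 3.3 applies at this scale to every $\varphi$ with at most $jL/\ell^c$ clauses, provided that $c$ is large enough.

Translate $\varphi$. For $\tau\in J$, let $\Gamma_\tau$ consist of the constraints that $\tau$ drew at scale $r$. Let $K$ be the union of the scopes of all these constraints.

**The test.** Draw a key and, independently, uniform contents $y$. Define

$$h_v(y)=\sum_{\substack{E\subseteq P\\E\text{ meets every table of }J}}G_E(a^v,y).$$

For $I\subseteq J$, let $P_I$ be the set of marked cells of the tables in $I$. By inclusion–exclusion,

$$h_v(y)=\sum_{I\subseteq J}(-1)^{j-|I|}\;\mathbb E_{\tilde y}\big[G(a^v,\tilde y)\bigm|\tilde y=y\text{ on }P_I\big].\tag{6}$$

In particular, $|h_v|\le2^j$.

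Let $d=5j\ell$. For $T\subseteq K$ with $|T|\le d$, and $b\in\{0,1\}^T$, put

$$Y_{T,b}(y)=\sum_{v:\ v|_T=b}h_v(y),\qquad\Xi(y)=\max_{T,b}|Y_{T,b}(y)|.$$

The addresses in each sum form a subcube. By (6), each $Y_{T,b}$ can therefore be computed from $2^j$ conditional counts of $G$. There are at most $\Lambda=(2k+1)^d=2^{O(j\ell^2)}$ pairs $(T,b)$.

Set

$$\delta=2^{-3j\ell},\qquad\xi=\frac{\delta}{4\cdot2^j\Lambda},\qquad\rho=\frac{\delta}{4\cdot8^j}.$$

The test accepts if $\Xi(y)\ge\xi$.

**Lemma 3.6.** *If $\varphi$ is unsatisfiable, the test accepts with probability at most $\rho/100$.*

*Proof.* Fix $v$. By coverage, it violates at least $\gamma k/2$ constraints that belong to tables of $J$. Let $E$ be any set in the sum defining $h_v$. For each $\tau\in J$, it contains a cell $c_\tau(a^{v'})$ such that $v'$ satisfies $\Gamma_\tau$. By (5), each of these violated constraints has a variable in $Z(a^v,E)$. Hence $|Z(a^v,E)|\ge\gamma k/(2q)$.

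Orthogonality and Lemma 3.5 give $\mathbb E[h_v^2]\le B^{-\gamma k/(2q)}$. As $B$ is large,

$$\mathbb E[\Xi]\le\sum_v\mathbb E|h_v|\le2^kB^{-\gamma k/(4q)}\le2^{-k}.$$

The acceptance probability is at most $2^{-k}/\xi$. This is at most $\rho/100$, because $k\ge j\ell^3/2$ while $\log(1/(\xi\rho))=O(j\ell^2)$. ∎

For a satisfiable formula, we must show that the surrogate cannot cancel the contribution of a solution by its behavior at other addresses.

**Lemma 3.7.** *If $\varphi$ is satisfiable, the test accepts with probability at least $\rho$.*

*Proof.* Let $v^*$ be the restriction to $K$ of a solution of the system. Then $C=C_J(a^{v^*})$ is contained in $P$.

Draw independent uniform contents $y'$. For $I\subseteq J$, let $y^I$ take its values from $y'$ on $C_I(a^{v^*})$, and from $y$ elsewhere. Given the key, each $y^I$ is uniform. For a function $h$ of the contents, define

$$\Delta h=\sum_{I\subseteq J}(-1)^{|I|}\,h(y^I).$$

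If $C\not\subseteq E$, then $\Delta G_E=0$. If $C\subseteq E$, then averaging $\Delta G_E$ over $y'$ gives $G_E$ evaluated at $y$.

*The contribution of the solution.* Let $A$ be the indicator that $y$ has $1^\ell$ in every cell of $C$. Components with $E\supsetneq C$ have mean zero in a cell outside $C$. So only $E=C$ contributes to $\mathbb E[A\,\Delta h_{v^*}]$, and

$$\mathbb E|\Delta h_{v^*}|\ge\big|\mathbb E[A\,\Delta h_{v^*}]\big|=p^j|w_J|\ge\delta.\tag{7}$$

*The contributions of other addresses.* Suppose that $v$ differs from $v^*$ in $u$ variables. Every variable of $K$ lies in the scope of a table of $J$, so $C\subseteq E$ implies $|Z(a^v,E)|\ge u$. By Lemma 3.5, the part of $h_v$ with $C\subseteq E$ has second moment at most $B^{-u}$. Only this part survives $\Delta$. Therefore

$$\mathbb E|\Delta h_v|\le2^jB^{-u/2}.\tag{8}$$

*Removing the nearby addresses.* Let $b_T$ be the bitwise complement of $v^*|_T$, and consider

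$$H=\sum_{T\subseteq K,\ |T|\le d}(-1)^{|T|}\,Y_{T,b_T}.$$

For $v$ at distance $u$ from $v^*$, the coefficient of $h_v$ in $H$ is $\sum_{i\le d}(-1)^i\binom ui$. It equals 1 for $u=0$, vanishes for $1\le u\le d$, and has absolute value at most $2^u$ otherwise.

Write $H=h_{v^*}+R$. Using (8), $k\le jL$ and $\sqrt B=12L$, we get

$$\mathbb E|\Delta R|\le2^j\sum_{u>d}\binom ku2^uB^{-u/2}\le2^j\sum_{u>d}\Big(\frac{2ek}{12Lu}\Big)^u\le2^{j-d}\le\frac\delta2.$$

*Conclusion.* The random variable $|\Delta h_{v^*}|-|\Delta R|$ never exceeds $4^j$, and by (7) its mean is at least $\delta/2$. So it is at least $\delta/4$ with probability at least $\delta/4^{j+1}$.

On this event, $|\Delta H|\ge\delta/4$. Since $|H|\le\Lambda\,\Xi$ pointwise, some $I\subseteq J$ has $\Xi(y^I)\ge\xi$. Each of the $2^j$ variables $\Xi(y^I)$ is distributed as $\Xi(y)$. Hence $\Pr[\Xi(y)\ge\xi]\ge2^{-j}\delta/4^{j+1}=\rho$. ∎

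*Proof of Theorem 3.1.* Repeat the test $\lceil2/\rho\rceil$ times, and accept if any run accepts. By Lemmas 3.6 and 3.7, the error probability is below $1/3$.

The procedure uses $2^{O(j\ell^2)}$ conditional counts, with $2^{O(\ell L^3)}$ additional work for each. Hardwire $J$ and use an optimal counting circuit. Finally, take the majority of polynomially many runs and fix random bits that work for every input formula (Adleman 1978). This gives the claimed circuit. ∎

## 4 Limits on the Lower Bound

Two simple constructions show how far Section 3 can be improved. Let $F$ be the classifier of Corollary 3.2(2), and let $T_1,\dots,T_N$ be its trees.

**Proposition 4.1.**

1. *For every integer $1\le t\le N/5$, a decision tree of size $2^{O(tN^\eta)}$ has accuracy at least $1/2+t/N$ for $F$.*
2. *For every integer $d\ge1$, a sum of real-valued decision trees of total size $2^{O(dN^\eta)}$ approximates $F$ with mean squared error at most $\sum_{i>d}1/i!$.*

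*Proof.* For (1), take $T_1\vee\dots\vee T_{5t}$, which is a tree of depth at most $5tN^\eta$. By (2), its accuracy is at least

$$\tfrac12-p+1-(1-p)^{5t}\ge\tfrac12-p+\tfrac52tp\ge\tfrac12+\tfrac tN.$$

For (2), expand

$$1-F=\sum_{J\subseteq[N]}(1-p)^{N-|J|}\prod_{\tau\in J}(p-T_\tau),$$

and discard the terms with $|J|>d$. The $T_\tau$ are independent with mean $p$, so the terms are orthogonal. The error is at most $\sum_{i>d}\binom Nip^i\le\sum_{i>d}1/i!$. ∎

By (1), under the hypothesis of Corollary 3.2(2) and for $N^{2\eta}\le t\le N/5$, the logarithm of the least counting complexity lies between $\sqrt t$ and $O(tN^\eta)$.

The models in (2) have tractable SHAP-scores by linearity. So unbounded regression models escape the lower bound. The proof of Theorem 3.1 uses $0\le G\le1$ in an essential way, in Lemma 3.4.

## 5 NP-Hardness for the Product Distribution

If we replace the disjunction by a parity and use general product distributions, the reduction runs in polynomial time.

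**Theorem 5.1.** *There are classifiers $M_k$, constructible in time $k^{O(1)}$, each a parity of $k$ constant-depth decision trees, with the following property.*

*Let $k$ be large, let $\varepsilon\ge2^{-k}$, and let $G$ have accuracy at least $1/2+\varepsilon$ for $M_k$. Given $\varepsilon$ and an oracle for the exact SHAP-scores of $G$ under product distributions, a randomized algorithm decides satisfiability of 3-CNF formulae with at most $k/(\log k)^\kappa$ clauses in time $(k/\varepsilon)^{O(1)}$. The algorithm does not depend on $G$.*

Hardwiring the surrogates and the random bits gives the following.

**Corollary 5.2.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no class with polynomial-time exact SHAP-scores under product distributions contains polynomial-size surrogates of accuracy $1/2+k^{-O(1)}$ for all large $M_k$.*

We prevent cancellations with an elementary fact, proved in Appendix B.

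**Lemma 5.3.** *Let $Q$ be a real multilinear polynomial that is homogeneous of degree $D\ge1$, and let $\lambda$ be one of its coefficients. Draw the variables independently, each uniformly from a set of $4D$ reals at pairwise distance at least $1/(4D)$. Then $\Pr[\,|Q|\ge2^{-10D}|\lambda|\,]\ge1/2$.*

*Proof of Theorem 5.1.* Use the addresses and tables of Section 3.1 with $W=[k]$ and one bit per cell. There is one table for each scope of Lemma 3.3. Put $\beta=\gamma/(q2^q)$, and let $B=2^{\lceil52/\beta\rceil}$, which is a constant. Define $M_k(a,y)$ as the parity of the $k$ selected cells.

Translate $\varphi$ and draw a key as in Section 3.3. Here $K=[k]$, the set $J$ contains all tables, and $\Gamma_\tau$ is the single constraint of table $\tau$. Write $G_E(a,y)=\widehat G(a,E)(-1)^{\sum_{c\in E}y_c}$, so that $\omega(a,E)=\widehat G(a,E)^2$.

**The test.** Independently, draw $s_{i,0}$ and $s_{i,1}$ uniformly from $\{h/(8k):h\in[8k]\}$ for each variable $i$. Draw $r_c$ uniformly from $\{\pm h/(4k):h\in[4k]\}$ for each $c\in P$. Set

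$$h_v=\sum_{E\subseteq P,\ |E|=k}\widehat G(a^v,E)\prod_{c\in E}r_c,\qquad\Xi=\sum_vh_v\prod_is_{i,v_i}.$$

Accept if $|\Xi|\ge2^{-20k}\varepsilon/2$.

**Computing the test.** Draw the address $a^v$, where the $v_i$ are independent and $\Pr[v_i=b]=s_{i,b}/(s_{i,0}+s_{i,1})$. Set each marked cell $c$ to 1 with probability $(1-\theta r_c)/2$, and leave the other cells uniform. For $\theta\in[0,1]$, this is a product distribution.

The expectation of $G$ is a polynomial in $\theta$ of degree at most $|P|\le2^qk$. Its coefficient of $\theta^k$ is $\Xi/\prod_i(s_{i,0}+s_{i,1})$.

Apply (1) at one entity of positive probability, under this distribution and under the uniform one. Subtracting gives the expectation up to an additive constant that does not depend on $\theta$. Interpolation then recovers $\Xi$ in polynomial time.

**Satisfiable formulae.** The accuracy assumption gives $\mathbb E_a[\widehat G(a,C_J(a))]\le-\varepsilon$. Hence $|\widehat G(a,C_J(a))|\ge\varepsilon/2$ for at least an $\varepsilon/2$ fraction of the addresses.

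For a solution $v^*$, the address $a^{v^*}$ is uniform and $C_J(a^{v^*})\subseteq P$. Given the key, $\Xi$ is a multilinear polynomial in $s$ and $r$, homogeneous of degree $2k$. Distinct pairs $(v,E)$ give distinct monomials, so $\widehat G(a^{v^*},C_J(a^{v^*}))$ is one of its coefficients. By Lemma 5.3, the test accepts with probability at least $\varepsilon/4$.

**Unsatisfiable formulae.** Fix $v$ and $E\subseteq P$, and let $Z=Z(a^v,E)$. At most $q|Z|$ tables have a scope that meets $Z$, and each has at most $2^q$ marked cells. Any other table contributes at most one cell to $E$. By (5), it does so only if $v$ satisfies its constraint. Thus

$$|E|\le(1-\gamma)k+q2^q|Z|,$$

and $|E|=k$ forces $|Z|\ge\beta k$.

The $r_c$ are independent, centered and bounded by 1. Lemma 3.5 therefore gives $\mathbb E[h_v^2]\le B^{-\beta k}$, and so $\mathbb E|\Xi|\le2^kB^{-\beta k/2}\le2^{-25k}$. The test accepts with probability at most $2^{1-5k}/\varepsilon\le\varepsilon/100$.

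Repeat the test $\lceil8/\varepsilon\rceil$ times, and accept if any run accepts. The error probability is below $1/3$. ∎

## 6 Extensions and Future Work

Our results concern exact scores, and do not affect additive estimation by sampling. Several questions remain open. The formulae of Section 3 are chosen at random and are not monotone, and we do not know whether their lower bound follows from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone. There is also a gap between the exponents $\sqrt t$ and $tN^\eta$. Finally, our reductions either condition the surrogate or vary the distribution. It would be interesting to prove hardness for the uniform-distribution scores of a single, unconditioned Boolean surrogate.

# Supplementary Material: Technical Appendix

## A Proof of Lemma 3.3

We use three published results.

1. **Assignment testers** (Dinur 2007, building on Ben-Sasson and Sudan 2008). A circuit of size $\sigma$ can be transformed in polynomial time into $\sigma(\log\sigma)^{O(1)}$ constraints of constant arity, on its inputs and on auxiliary Boolean variables. Every accepted input extends to a solution. An assignment whose input part has relative distance at least $\zeta$ from every accepted input violates an $\Omega(\zeta)$ fraction of the constraints.
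2. **Codes** (Spielman 1996). There are efficiently constructible binary codes $\mathrm{Enc}$ with constant rate, constant relative distance and linear-size encoding circuits.
3. **Degree reduction** (Papadimitriou and Yannakakis 1991). In a system of constant arity, replace each variable by one copy per occurrence, and join the copies by equalities along a constant-degree expander. This bounds the number of occurrences and preserves satisfiability. It loses only constant factors in the size and in the minimum fraction of violated constraints.

Encode formulae with at most $m$ clauses by $\Theta(m\log m)$ bits, using variables numbered up to $3m$. Consider a circuit with inputs $(w,\psi,z)$ that accepts exactly when $w=\mathrm{Enc}(\psi)$ and the assignment $z$ satisfies the formula $\psi$. A sorting network fetches the values of the literals, so the circuit has size $m(\log m)^{O(1)}$. The word $w$ makes up a constant fraction of its inputs.

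Apply the assignment tester to this circuit. The resulting scopes depend only on $m$. Given $\varphi$, substitute $w=\mathrm{Enc}(\varphi)$ in the predicates.

If $\varphi$ is satisfiable, the resulting system has a solution. Otherwise, every accepted input contains the codeword of a different formula. All inputs with $w=\mathrm{Enc}(\varphi)$ are then at constant relative distance from the accepted ones, so every assignment violates a constant fraction of the constraints.

Apply degree reduction, which depends only on the scopes. We obtain $m(\log m)^{O(1)}$ constraints, and at most proportionally many variables. For a suitable $\kappa$ and $m=\lfloor k/(\log k)^\kappa\rfloor$, both numbers are at most $k$.

Take as many disjoint copies as fit within $k$ variables and $k$ constraints. Pad with unused variables and always-true constraints of empty scope. The copies contain $\Omega(k)$ constraints, which gives the constant $\gamma$. ∎

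## B Proof of Lemma 5.3

Assume that $\lambda\ne0$ is the coefficient of $z_1\cdots z_D$, and fix all other variables. By homogeneity, the coefficient of $z_1\cdots z_D$ is still $\lambda$.

Let $Q_i$ be the derivative of $Q$ with respect to $z_{i+1},\dots,z_D$, so that $Q_0=\lambda$ and $Q_D=Q$. Whenever $Q_{i-1}\ne0$, multilinearity gives

$$Q_i=Q_{i-1}\cdot(z_i-b_i),$$

where $b_i$ depends only on $z_1,\dots,z_{i-1}$.

Put $n=4D$, and reveal the variables in order. Call step $i$ *bad* if $|z_i-b_i|<1/(2n)$, and stop at the first bad step. At most one value of $z_i$ is bad. Hence a bad step occurs with probability at most $D/n=1/4$.

On either side of $b_i$, the $h$-th closest value that is not bad has distance at least $h/(2n)$ from $b_i$. Conditioned on the earlier steps,

$$\mathbb E\big[\mathbf 1_{\text{not bad}}\,|z_i-b_i|^{-1/2}\big]\le\frac2n\sum_{h=1}^n\sqrt{\frac{2n}h}\le4\sqrt2<6.$$

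It follows that $\mathbb E[\mathbf 1_{\text{no bad step}}\,|\lambda/Q|^{1/2}]\le6^D$. By Markov's inequality, with probability at least $1/2$ there is no bad step and $|\lambda/Q|^{1/2}\le4\cdot6^D$. In that case, $|Q|\ge|\lambda|/(16\cdot36^D)\ge2^{-10D}|\lambda|$. ∎
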